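\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Cor}[Theo]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Hidden Modes and Boundary Controllability for the Boussinesq Equation with Variable Coefficients in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider the linearized Boussinesq equation
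$$\rho(x)y_{tt}=-\Delta(\si(x)\Delta y)+\operatorname{div}(q(x)\nabla y)$$
in a smooth bounded domain of $\R^d$, with smooth coefficients $\rho>0$, $\si>0$, $q\ge0$. The boundary is hinged, and the only control is the bending moment. For $d=1$ this system is known to be exactly controllable for all such coefficients. We prove that this fails for every $d\geq2$, even when the control acts on the whole boundary. If the boundary is analytic and $q$ is analytic near it, then uncontrollable modes can be created at any finite set of prescribed frequencies. This is done by a smooth change of $\rho$ and $\si$ which is arbitrarily small in $L^1$ and moves $\rho/\si$ arbitrarily little in $C^K$. In particular, the geometric control condition does not imply approximate controllability.

When the associated wave equation is observable, we show that such modes are the only obstruction. They span a finite-dimensional space, all states orthogonal to them are reachable in any time, and an arbitrarily small smooth perturbation removes them. Under the same assumption and for $d=2,3$, the nonlinear equation is locally exactly controllable with a linear bound on the trajectory if and only if there is no such mode.

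\section{Introduction}
Let $T>0$, and let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_0\subset\Gamma$ be open and nonempty. In an inhomogeneous medium, the ``good'' Boussinesq equation controlled by a bending moment $u$ on $\Gamma_0$ reads
\begin{equation}\label{NL}
\left\{\begin{array}{ll}
\rho y_{tt}+Py+\Delta(y^2)=0&\text{in }(0,T)\times\Omega,\\
y=0,\quad \si\Delta y=\mathbf 1_{\Gamma_0}u&\text{on }(0,T)\times\Gamma,
\end{array}\right.
\end{equation}
where $Py=\Delta(\si\Delta y)-\operatorname{div}(q\nabla y)$ and
\begin{equation}\label{coef}
\rho,\si,q\in C^\infty(\overline\Omega),\qquad \rho>0,\quad\si>0,\quad q\geq0\quad\text{on }\overline\Omega .
\end{equation}
Its linearization
\begin{equation}\label{L}
\left\{\begin{array}{ll}
\rho y_{tt}+Py=0&\text{in }(0,T)\times\Omega,\\
y=0,\quad \si\Delta y=\mathbf 1_{\Gamma_0}u&\text{on }(0,T)\times\Gamma
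\end{array}\right.
\end{equation}
is a model for a hinged beam or plate with density $\rho$, rigidity $\si$ and tension $q$.

For $d=1$ and constant coefficients, Cr\'epeau \cite{C} proved that \eqref{L} is exactly controllable in any time and that \eqref{NL} is locally controllable. Ben Amara and Bouzidi \cite{BB} extended these results to variable coefficients, with no smallness or monotonicity assumption. The decisive point in their work is that the overdetermined problem
\begin{equation}\label{hid}
P\phi=\la\rho\phi\ \text{ in }\Omega,\qquad \phi=\Delta\phi=0\ \text{ on }\Gamma,\qquad\partial_\nu\phi=0\ \text{ on }\Gamma_0
\end{equation}
has only the zero solution when $d=1$. They deduce this from the oscillation theory of Leighton and Nehari \cite{LN}. We call a nonzero solution of \eqref{hid} a \emph{hidden mode}, and we denote by $\cN$ the linear span of all hidden modes. The control has no effect on such a mode. Only three of the four Cauchy data vanish in \eqref{hid}, so local unique continuation theorems do not exclude hidden modes.

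For $d\geq2$, the boundary control of plates goes back to Lions \cite{Li}. Lebeau \cite{Le} treated the homogeneous hinged plate under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. More generally, observability passes from waves to plates when the plate operator is the square of a second-order operator; see \cite{TW}. For \eqref{L} this covers the case where $\rho\si$ is constant and $q=0$. Plates with variable coefficients were studied with Riemannian multipliers by Yang \cite{Y}, and perturbations of the plate equation in \cite{TBE}. Recently, Ervedoza, Imba, Mercado and Osses \cite{EIMO} proved observability from one boundary trace for the clamped plate with $\rho=1$ and $q=0$, under a multiplier condition on a possibly rough $\si$. The analogue of \eqref{hid} for the homogeneous clamped plate was studied for generic domains by Ortega and Zuazua \cite{OZ}.

We ask whether the theorem of \cite{BB} holds for $d\ge2$ once the geometric obstruction is removed. The rays of \eqref{L} are those of the wave equation
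\begin{equation}\label{W}
n(x)z_{tt}=\Delta z\ \text{ in }\R\times\Omega,\qquad z=0\ \text{ on }\R\times\Gamma,\qquad n=(\rho/\si)^{1/2}.
\end{equation}
The natural assumption is therefore that, for some $T_0$ and $C$, all finite energy solutions of \eqref{W} satisfy
\begin{equation}\tag{G}\label{G}
\int_\Omega\big(|\nabla z(0)|^2+|z_t(0)|^2\big)dx\le C\int_0^{T_0}\!\!\int_{\Gamma_0}|\partial_\nu z|^2 .
\end{equation}
This holds under the geometric control condition \cite{BLR}. For $\Gamma_0=\Gamma$ it holds, in particular, under the stronger multiplier condition $2n+x\cdot\nabla n>0$ on $\overline\Omega$; see \cite{DE}.

Our main result, Theorem \ref{main}, shows that the answer is negative in every dimension $d\ge2$. Assume that $\Gamma$ is analytic and that $q$ is analytic near $\Gamma$. Starting from any pair $(\rho,\si)$, we create modes hidden from the \emph{whole} boundary, at any finite set of prescribed eigenvalues. The new coefficients are smooth and close to the old ones in $L^1$, and their ratio is close to the old ratio in $C^K$. Hence no nonempty $C^K$-open condition on the ray metric $n|dx|^2$ can ensure even approximate controllability.

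We then determine what remains true, for all smooth domains and coefficients. Under \eqref{G}, the space $\cN$ is finite-dimensional, and the reachable space in $H^1_0\times H^{-1}$ is exactly the orthogonal complement of $\cN\times\cN$, for every $T>0$ (Theorem \ref{lin}). Moreover, $\cN=\{0\}$ for all but countably many members of an explicit analytic family of coefficients through the given pair, with the same ratio $\rho/\si$ (Theorem \ref{gen}). Finally, under \eqref{G} and for $d=2,3$, the condition $\cN=\{0\}$ is equivalent to local exact controllability of \eqref{NL} with a linear bound on the trajectory (Theorem \ref{nonlin}).

The hidden modes are built in two steps. First, small resonant inclusions allow us to approximate arbitrary solutions near $\Gamma$, independently at each frequency. This uses that the fundamental solution of the Laplacian is unbounded, which is true exactly when $d\geq2$. The inclusions are modelled on the approximation of point interactions by potentials with a zero-energy resonance \cite{AGHH}. Second, we remove the remaining errors by solving a control problem in which the distance to $\Gamma$ is the time and the density is the control. Here we combine Ovsyannikov's method \cite{O} with an iteration on dyadic intervals, in the spirit of \cite{LR}.

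Section 2 contains the functional setting and the high-frequency estimates. In Section 3 we construct hidden modes and show how to remove them. Sections 4 and 5 treat the linear and the nonlinear control problems.

\section{Operator Framework and Well-posedness}
We write $\langle f,g\rangle=\int_\Omega\rho f\overline g\,dx$ and denote by $\|\cdot\|$ the associated norm. The operator $\cA=\rho^{-1}P$, with domain $\{y\in H^4(\Omega): y=\Delta y=0\text{ on }\Gamma\}$, is positive and self-adjoint for this product, and has compact resolvent. Let $\cH_\theta=D(\cA^\theta)$ for $\theta\geq0$, and let $\cH_{-\theta}$ be its dual with respect to $\langle\cdot,\cdot\rangle$. Then $\cH_{1/2}=H^2\cap H^1_0$ and, by interpolation,
$$X:=\cH_{1/4}\times\cH_{-1/4}=H^1_0(\Omega)\times H^{-1}(\Omega).$$
For $u=0$, System \eqref{L} generates a unitary group $S(t)$ on $X$. The solution with initial state $Y$ has the form
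\begin{equation}\label{four}
\varphi(t)=\sum_\omega e^{i\omega t}\phi_\omega,\qquad \cA\phi_\omega=\omega^2\phi_\omega,\qquad \|Y\|_X^2=2\sum_\omega|\omega|\,\|\phi_\omega\|^2,
\end{equation}
where $\omega$ runs over the real numbers whose square is an eigenvalue. We use complex functions in connection with \eqref{four}; the control problems are real. We set $\zeta=(\rho\si)^{1/4}$, so that $\rho=n\zeta^2$ and $\si=\zeta^2/n$.

We first estimate the boundary trace of a wave packet.

\begin{Lem}\label{pack}
There are constants $C,c_0>0$ with the following property. For each $D\ge1$ there is $k_D$ such that, if $k\ge k_D$ and $\phi$ is a sum of eigenfunctions whose eigenvalues satisfy $|\sqrt\la-k^2|\le D$, then
$$\|\partial_\nu\phi\|_{L^2(\Gamma)}\le Ck\|\phi\|.$$
If \eqref{G} holds, then also $\|\partial_\nu\phi\|_{L^2(\Gamma_0)}\ge c_0k\|\phi\|$.
\end{Lem}

\begin{proof}
Let $v\in H^2\cap H^1_0$ and $k\geq1$. The function $e^{ikt}v$ solves \eqref{W} with source $-e^{ikt}(\Delta+k^2n)v$. The classical trace inequality for the wave equation \cite{Li} and Duhamel's formula give
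\begin{equation}\label{H1}
\|\partial_\nu v\|_{L^2(\Gamma)}\le C\big(k\|v\|+\|(\Delta+k^2n)v\|\big),
\end{equation}
and, under \eqref{G},
\begin{equation}\label{H2}
k\|v\|\le C\big(\|\partial_\nu v\|_{L^2(\Gamma_0)}+\|(\Delta+k^2n)v\|\big).
\end{equation}

Assume that $\|\phi\|=1$ and $k\ge D$. Below, the remainders are measured in $L^2$, with constants independent of $D$ and $k$. Elliptic regularity gives $\|\phi\|_{H^j}\le Ck^j$ for $j\le4$. The function $M=-\si\Delta\phi$ vanishes on $\Gamma$ and satisfies $-\Delta M=k^4\rho\phi+O(Dk^2)$. Put $p=\zeta\phi$, $m=M/(k^2\zeta)$ and $b=2\nabla\log\zeta$. Then
$$-\Delta p=k^2nm-b\cdot\nabla p+O(1),\qquad -\Delta m=k^2np+b\cdot\nabla m+O(D).$$
Hence $v_\pm=p\pm m\in H^2\cap H^1_0$ satisfy
$$-\Delta v_+-k^2nv_+=-b\cdot\nabla v_-+O(D),\qquad -\Delta v_-+k^2nv_-=O(k).$$
The second equation is coercive. It gives $\|v_-\|\le C/k$, $\|\nabla v_-\|\le C$ and $\|v_-\|_{H^2}\le Ck$, and therefore $\|\partial_\nu v_-\|_{L^2(\Gamma)}\le Ck^{1/2}$. The first equation now gives $(\Delta+k^2n)v_+=O(D)$. Since $v_+=2\zeta\phi-v_-$, the lemma follows from \eqref{H1} and \eqref{H2} applied to $v_+$.
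\end{proof}

The passage from wave packets to solutions follows the idea of \cite{RTTT}.

\begin{Prop}\label{hf}
For every $T>0$, the solutions \eqref{four} satisfy
\begin{equation}\label{dir}
\int_0^T\!\!\int_{\Gamma_0}|\partial_\nu\varphi|^2\le C_T\|Y\|_X^2 .
\end{equation}
If \eqref{G} holds, there is also a projection $\Pi_T$ of finite rank such that
\begin{equation}\label{weak}
\|Y\|_X^2\le C_T\Big(\int_0^T\!\!\int_{\Gamma_0}|\partial_\nu\varphi|^2+\|\Pi_TY\|_X^2\Big).
\end{equation}
\end{Prop}

\begin{proof}
It is enough to consider finite sums. For $\chi\in C_c^\infty(\R)$, the Fourier transform of $\chi\,\partial_\nu\varphi$ in time is $F(\tau)=\sum_\omega\widehat\chi(\tau-\omega)\partial_\nu\phi_\omega$. Let $F_D(\tau)$ be the part of this sum where $|\tau-\omega|\geq D$. Put
$$A_j^2=\sum_{j\le\omega<j+1}|\omega|\|\phi_\omega\|^2,\qquad h_D(\tau)=\sup\{|\widehat\chi(\tau')|:\ |\tau'-\tau|\le1,\ |\tau'|\geq D\},$$
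with $\sup\emptyset=0$. We apply the upper bound of Lemma \ref{pack} on each interval $[j,j+1)$. For the finitely many intervals not covered by the lemma, the same bound holds by finite dimensionality. We obtain $\|F_D(\tau)\|_{L^2(\Gamma_0)}\le C\sum_jh_D(\tau-j)A_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\|F_D\|^2_{L^2(\R\times\Gamma_0)}\le C_\chi\|h_D\|_{L^1}\|Y\|_X^2 .
\end{equation}
Taking $D=0$ and $\chi=1$ on $[0,T]$ gives \eqref{dir}.

Now let $0\ne\chi\in C_c^\infty(0,T)$, and suppose that $\phi_\omega=0$ for $|\omega|\le k_D^2+2D$. The lower bound of Lemma \ref{pack} gives
$$\|F-F_D\|^2_{L^2(\R\times\Gamma_0)}\ge c_1\|\widehat\chi\|^2_{L^2(-D,D)}\|Y\|_X^2,$$
with $c_1>0$ independent of $D$. Since $\|h_D\|_{L^1}\to0$ as $D\to\infty$, we can fix $D$ so that this term dominates \eqref{tail}. This is observability at high frequencies. Together with \eqref{dir}, it gives \eqref{weak}.
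\end{proof}

By transposition (see \cite{Li,TW}), Inequality \eqref{dir} has the following consequence.

\begin{Cor}\label{wp}
For every initial state in $X$ and every $u\in L^2((0,T)\times\Gamma_0)$, System \eqref{L} has a unique solution with $(y,y_t)\in C([0,T];X)$. It depends continuously on the data, and every real solution $\varphi$ of the form \eqref{four} satisfies
\begin{equation}\label{dual}
\Big[\langle y_t,\varphi\rangle-\langle y,\varphi_t\rangle\Big]_{t=0}^{t=T}=\int_0^T\!\!\int_{\Gamma_0}u\,\partial_\nu\varphi .
\end{equation}
\end{Cor}

\section{Spectral Analysis}
This section contains two results. The first one is the construction of hidden modes.

\begin{Theo}\label{main}
Let $d\ge2$, and let $\rho_0,\si_0,q$ satisfy \eqref{coef}. Assume that $\Gamma$ is real analytic and that $q$ is real analytic in a neighborhood of $\Gamma$. Let $0<\la_1<\dots<\la_N$, $K\in\mathbb N$ and $\eps>0$. Then there exist positive functions $\rho,\si\in C^\infty(\overline\Omega)$ with
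\begin{equation}\label{close}
\|\rho-\rho_0\|_{L^1}+\|\si-\si_0\|_{L^1}+\Big\|\frac\rho\si-\frac{\rho_0}{\si_0}\Big\|_{C^K(\overline\Omega)}<\eps,
\end{equation}
and nonzero functions $\phi_1,\dots,\phi_N\in C^\infty(\overline\Omega)$, such that
$$\left\{\begin{array}{ll}
\Delta(\si\Delta\phi_i)-\operatorname{div}(q\nabla\phi_i)=\la_i\rho\phi_i&\text{in }\Omega,\\
\phi_i=\partial_\nu\phi_i=\Delta\phi_i=0&\text{on all of }\Gamma .
\end{array}\right.$$
\end{Theo}

The proof rests on Propositions \ref{runge} and \ref{corr}. The first is an approximation theorem in which the ratio $\rho/\si$ is kept fixed.

\begin{Prop}\label{runge}
Let $\cO\subset\R^d$, $d\ge2$, be a smooth bounded domain, and let $\cU\Subset\cO$ be open. Let $\rho,\si,q\in C^\infty(\overline\cO)$ be real, with $\rho,\si>0$. For $1\le i\le N$, let $\Phi_i\in C^\infty(\overline\cO)$ be real and such that $(P-\la_i\rho)\Phi_i$ has compact support in $\cU$. Then for every $\eps>0$ there exist $w>0$ and $\phi_i\in C^\infty(\overline\cO)$ such that
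$$w-1\in C_c^\infty(\cU),\qquad\|w-1\|_{L^1}<\eps,\qquad\|\phi_i-\Phi_i\|_{L^2(\cO\setminus\cU)}<\eps,$$
and $\Delta(w\si\Delta\phi_i)-\operatorname{div}(q\nabla\phi_i)=\la_iw\rho\phi_i$ in $\cO$.
\end{Prop}

We prepare its proof with two lemmas. Put $a=1/\si$ and $U=(\phi,M)$, where $M=-\si\Delta\phi$. The equation $P\phi=\la\rho\phi$ is equivalent to $L_\la U=0$, where
$$L_\la U=\big(-\Delta\phi-aM,\ -\Delta M+qaM-\nabla q\cdot\nabla\phi-\la\rho\phi\big).$$
If $(a,\rho)$ is replaced by $(a+\dot a,\rho+\dot\rho)$, then $L_\la$ is replaced by $L_\la-Q_\la$, where
\begin{equation}\label{Q}
Q_\la U=\big(\dot aM,\ -q\dot aM+\la\dot\rho\phi\big).
\end{equation}
Let $E$ be the usual fundamental solution of $-\Delta$ in $\R^d$.

\begin{Lem}\label{inv}
The operator $L_\la$ has a real bounded right inverse $R_\la:L^2(\cO)^2\to H^2(\cO)^2$, which maps $C_c^\infty(\cO)^2$ into $C^\infty(\overline\cO)^2$. Its kernel is smooth off the diagonal of $\overline\cO\times\overline\cO$, and
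\begin{equation}\label{ker}
R_\la(x,x')=E(x-x')\,(I+o(1))\quad\text{uniformly as }|x-x'|\to0 .
\end{equation}
\end{Lem}

\begin{proof}
Extend the coefficients smoothly to the closure of a ball $B\supset\overline\cO$, keeping $a$ and $\rho$ positive. Choose $0\le\chi\in C_c^\infty(B\setminus\overline\cO)$ with $\chi\not\equiv0$. Consider the Dirichlet problem in $B$ for the operator $U\mapsto L_\la U+(0,i\chi\phi)$. It is Fredholm of index zero.

An element of its kernel satisfies $P\phi-\la\rho\phi+i\chi\phi=0$, with $\phi=\Delta\phi=0$ on $\partial B$. Multiplying by $\overline\phi$ and taking imaginary parts gives $\int\chi|\phi|^2=0$. Thus $U$ vanishes on an open set. Since $|\Delta U|\le C(|U|+|\nabla U|)$, unique continuation \cite{A} gives $U=0$.

The problem is therefore invertible. Let $R_\la$ be the real part of its inverse, restricted to $\cO$. The stated properties are the usual interior properties of the Green matrix of a system with principal part $-\Delta\, I$.
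\end{proof}

The next lemma produces a prescribed solution at one eigenvalue, while the solutions at lower eigenvalues hardly change.

\begin{Lem}\label{res}
Let $\la>0$, and let $U^*\in C^\infty(\overline\cO)^2$ be such that $L_\la U^*$ has compact support in $\cU$. For finitely many $\mu\in(0,\la)$, let $V_\mu\in C^\infty(\overline\cO)^2$ solve $L_\mu V_\mu=0$. Then for every $\eps>0$ there are nonnegative $\dot a,\dot\rho\in C_c^\infty(\cU)$ such that:
\begin{itemize}
\item[(i)] their $L^1$ norms and the measures of their supports are less than $\eps$;
\item[(ii)] there are solutions in $C^\infty(\overline\cO)^2$ of $(L_\la-Q_\la)U=0$ and $(L_\mu-Q_\mu)\widetilde V_\mu=0$ with $|U-U^*|<\eps$ and $|\widetilde V_\mu-V_\mu|<\eps$ on $\cO\setminus\cU$.
\end{itemize}
\end{Lem}

\begin{proof}
Choose $\vartheta\in(0,1)$ such that $\mu\le\vartheta^2\la$ for all the given $\mu$. Choose $\kappa>0$ such that $\vartheta+2\kappa\|q\|_\infty<1$.

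Put $F=L_\la U^*$ and $H=U^*-R_\la F$, so that $L_\la H=0$. Using Riemann sums, we approximate $R_\la F$ uniformly on $\cO\setminus\cU$ by a finite sum $\sum_jR_\la(\cdot,x_j)v_j$, with $x_j\in\cU$ and $v_j\in\R^2$. Every vector of $\R^2$ is a sum of two vectors of the open double cone $\{(\alpha,\beta):0<\alpha/\beta<\kappa\}$. We split each $x_j$ into two nearby points. Thus we may assume that the $x_j$ are distinct, that
$$v_j=(\alpha_j,\beta_j),\qquad 0<\alpha_j/\beta_j<\kappa,$$
and that the approximation error is less than $\eps/2$. These data are now fixed.

Let $\chi_h\geq0$ be a mollifier of integral one supported in $\{|x|\le h\}$. Put
$$B_j=\overline B(x_j,h),\qquad\chi_j=\chi_h(\cdot-x_j),\qquad E_j=E*\chi_j,$$
and
$$U=(\phi,M)=H+R_\la\Big(\sum_jv_j\chi_j\Big).$$
For small $h$ we have $|U-U^*|<\eps$ on $\cO\setminus\cU$. Because $d\ge2$,
\begin{equation}\label{inf}
\min_{B_j}E_j\to+\infty\quad\text{as }h\to0 .
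\end{equation}
On $B_j$, the function $H$ and the contributions of the other balls remain bounded. Hence \eqref{ker} gives
\begin{equation}\label{loc}
\phi=\alpha_jE_j(1+o(1)),\qquad M=\beta_jE_j(1+o(1))\qquad\text{uniformly on }B_j.
\end{equation}
We define
$$\dot a=\sum_j\frac{\alpha_j\chi_j}{M},\qquad\dot\rho=\sum_j\frac{(\beta_j+q\alpha_j)\chi_j}{\la\phi}.$$
These functions are smooth and nonnegative, since $\alpha_j$, $\beta_j$ and $\beta_j+q\alpha_j$ have the same sign. They satisfy (i) for small $h$, by \eqref{inf}. By \eqref{Q}, we have $Q_\la U=\sum_jv_j\chi_j=L_\la U$.

It remains to solve $\widetilde V_\mu=V_\mu+R_\mu Q_\mu\widetilde V_\mu$. On the continuous functions $V=(V_1,V_2)$ on $\bigcup_jB_j$, we use the norm
$$\|V\|_*=\max_j\,\sup_{B_j}\frac1{E_j}\max\Big(\frac{\vartheta|V_1|}{|\alpha_j|},\frac{|V_2|}{|\beta_j|}\Big).$$
If $\|V\|_*\le1$, then \eqref{loc} gives, on $B_j$,
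\begin{equation}\label{QV}
\begin{aligned}
|(Q_\mu V)_1|&\le(1+o(1))\,|\alpha_j|\chi_j,\\
|(Q_\mu V)_2|&\le(\vartheta+2\kappa\|q\|_\infty+o(1))\,|\beta_j|\chi_j .
\end{aligned}
\end{equation}
By \eqref{ker} and \eqref{inf}, the operator $R_\mu Q_\mu$ has norm at most $\vartheta+2\kappa\|q\|_\infty+o(1)$, which stays below $1$ for small $h$. Moreover, $\|V_\mu\|_*\to0$ by \eqref{inf}. So the equation has a solution on $\bigcup_j B_j$ with $\|\widetilde V_\mu\|_*\to0$, and \eqref{QV} gives $\|Q_\mu\widetilde V_\mu\|_{L^1}\to0$. The equation itself extends $\widetilde V_\mu$ to $\overline\cO$. The extension solves $(L_\mu-Q_\mu)\widetilde V_\mu=0$, is smooth by elliptic regularity, and tends to $V_\mu$ uniformly on $\cO\setminus\cU$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{runge}]
Let $U_i^*=(\Phi_i,-\si\Delta\Phi_i)$. The function $L_{\la_i}U_i^*$ has compact support in $\cU$, and this remains true if the coefficients are changed on a compact subset of $\cU$. We apply Lemma \ref{res} successively with $\la=\la_1,\dots,\la_N$. At each step, the $V_\mu$ are the solutions already constructed.

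We obtain smooth coefficients $\hat a\ge a$ and $\hat\rho\geq\rho$, equal to $a$ and $\rho$ outside a compact set $\mathcal K\subset\cU$. We also obtain solutions $U_i$ of the corresponding systems $\hat L_{\la_i}U_i=0$. The quantities $|\mathcal K|$, $\|\hat\rho-\rho\|_{L^1}$ and $\|U_i-U_i^*\|_{L^2(\cO\setminus\cU)}$ are as small as we wish.

We now restore the product $a\rho$ by fast oscillations. Put
$$b=\Big(1-\Big(\frac{a\rho}{\hat a\hat\rho}\Big)^2\Big)^{1/2},\qquad b_m=(b^2+m^{-2})^{1/2}-m^{-1},$$
$$a_m=\hat a\,(1+b_m\cos mx_1),\qquad\rho_m=\frac{a\rho}{a_m},$$
where $x_1$ now denotes the first coordinate. Since $0\le b_m\le b<1$, the functions $a_m,\rho_m$ are smooth, positive and uniformly bounded. They equal $a,\rho$ outside $\mathcal K$. The mean of $(1+b\cos\theta)^{-1}$ over a period is $(1-b^2)^{-1/2}$. Hence $a_m\to\hat a$ and $\rho_m\to\hat\rho$ weakly-$*$ in $L^\infty$.

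Fix $i$. Let $R$ be the right inverse of $\hat L_{\la_i}$, and let $Q_m$ be the operator \eqref{Q} with $\la=\la_i$, $\dot a=a_m-\hat a$ and $\dot\rho=\rho_m-\hat\rho$. On $L^2(\cO)^2$, the operator $R$ is compact and $Q_m\to0$ weakly. Therefore $RQ_m\to0$ strongly and $RQ_mR\to0$ in norm. It follows that $(RQ_m)^2\to0$ in norm, so $I-RQ_m$ has a uniformly bounded inverse for large $m$. The function
$$U_{i,m}=(I-RQ_m)^{-1}U_i=U_i+(I-RQ_m)^{-1}RQ_mU_i$$
is a smooth solution for the coefficients $(a_m,\rho_m)$, and it tends to $U_i$ in $L^2$.

Finally, put $w=\rho_m/\rho$, so that $1/a_m=w\si$. We have
$$\limsup_{m\to\infty}\|\rho_m-\rho\|_{L^1}\le\int_{\mathcal K}(\hat\rho+\rho)\le\|\hat\rho-\rho\|_{L^1}+2\|\rho\|_\infty|\mathcal K|.$$
Taking $m$ large completes the proof.
\end{proof}

We now pass from approximate hidden modes to exact ones. Assume that $\Gamma$ is analytic and that $\rho,\si,q$ are analytic near $\Gamma$. Let $r$ be the signed distance to $\Gamma$, positive in $\Omega$. By the Cauchy--Kovalevskaya theorem, there are $r_0>0$ and analytic functions $\Phi_i$ on the tubular neighborhood $\{|r|<3r_0\}$ such that
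\begin{equation}\label{CK}
P\Phi_i=\la_i\rho\Phi_i,\qquad \Phi_i=\partial_r\Phi_i=\partial_r^2\Phi_i=0,\quad\partial_r^3\Phi_i=1\quad\text{on }\Gamma .
\end{equation}
We take $r_0$ so small that the coefficients are analytic there, with $\rho,\si>0$, and we put $\Sigma=\{|r|<r_0\}$.

\begin{Prop}\label{corr}
For all $K\in\mathbb N$ and $\eps>0$ there is $\eta>0$ with the following property. Let $\phi_1,\dots,\phi_N$ be real functions with
$$P\phi_i=\la_i\rho\phi_i\ \text{ in }\Sigma,\qquad\|\phi_i-\Phi_i\|_{L^2(\Sigma)}<\eta .$$
Then there is $c\in C^\infty(\Sigma)$, supported in $\{0\le r\le r_0/2\}$, with $\|c\|_{C^K}<\eps$, and there are smooth solutions of $P\tilde\phi_i=\la_i(1+c)\rho\tilde\phi_i$ in $\Sigma$ such that
$$\tilde\phi_i=\phi_i\ \text{ for }r\geq r_0/2,\qquad\tilde\phi_i=\Phi_i\ \text{ for }r\le0 .$$
\end{Prop}

A single function $c$ has to correct all $N$ solutions. This is possible because the following system of ordinary differential equations is controllable:
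\begin{equation}\label{model}
z_j''=\tilde z_j,\qquad\tilde z_j''=z_{j-1}+c(\xi)\frac{\xi^{4j-1}}{(4j-1)!},\qquad1\le j\le N,\quad z_0=0 .
\end{equation}
We write it as $Z''=JZ+c\,\mathbf b(\xi)$, with $Z=(z_1,\tilde z_1,\dots,z_N,\tilde z_N)$.

\begin{Lem}\label{ode}
There is $g\in C_c^\infty((\frac12,1);\R^{4N})$ such that, for every $v\in\R^{4N}$, the solution of \eqref{model} with $(Z,Z')(1)=v$ and $c=g\cdot v$ satisfies $(Z,Z')(\frac12)=0$.
\end{Lem}

\begin{proof}
By linearity, it suffices to show that for zero data at $\xi=1$ the map $c\mapsto(Z,Z')(\frac12)$ sends $C_c^\infty(\frac12,1)$ onto $\R^{4N}$. Suppose it does not. Then the Lagrange identity gives a nonzero solution of the adjoint system $p_j^{(4)}=p_{j+1}$, $p_{N+1}=0$, such that $\sum_jp_j\xi^{4j-1}/(4j-1)!=0$ on $(\frac12,1)$. Thus $p=p_1$ is a nonzero polynomial and
$$\sum_{j=1}^N\frac{\xi^{4j-1}}{(4j-1)!}\,p^{(4j-4)}(\xi)=0 .$$
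The operator on the left sends each monomial $\xi^m$ to a positive multiple of $\xi^{m+3}$. It is therefore injective on polynomials, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{corr}]
\emph{Step 1. Divided differences.} For a family $(f_i)_{1\le i\le N}$, put
$$f^{[j]}=\sum_{i\le j}f_i\prod_{l\le j,\ l\ne i}(\la_i-\la_l)^{-1},\qquad f^{[0]}=0 .$$
This is an invertible triangular transformation, and it sends $(\la_if_i)$ to $(\la_jf^{[j]}+f^{[j-1]})$. We use the coordinates $(r,s)$, $s\in\Gamma$, defined by $x=s-r\nu(s)$. In these coordinates, $\Delta$ is the sum of $\partial_r^2$, a multiple of $\partial_r$, and a tangential operator of order two.

By \eqref{CK}, we have $(P-\la_j\rho)\Phi^{[j]}=\rho\Phi^{[j-1]}$, and $\Phi^{[j]}$ has zero Cauchy data for $j\geq2$. By induction,
\begin{equation}\label{tay}
\Phi^{[j]}=\gamma(s)^{j-1}\frac{r^{4j-1}}{(4j-1)!}+O(r^{4j}),\qquad\gamma=\frac\rho\si\Big|_\Gamma .
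\end{equation}
We look for $\tilde\phi_i=\Phi_i+\la_ie_i$, and we set $f_i=\Delta e_i$. The required equations are equivalent to
\begin{equation}\label{sys}
\left\{\begin{aligned}
\Delta e^{[j]}&=f^{[j]},\\
\si\Delta f^{[j]}&=\rho(1+c)\big(\la_je^{[j]}+e^{[j-1]}\big)+\rho c\,\Phi^{[j]}\\
&\quad-2\nabla\si\cdot\nabla f^{[j]}+(q-\Delta\si)f^{[j]}+\nabla q\cdot\nabla e^{[j]} .
\end{aligned}\right.
\end{equation}

\emph{Step 2. Spaces of analytic functions.} Let $\pi$ be the normal projection onto $\Gamma$. Let $\cX_\delta$ be the Banach algebra of real functions $f$ on $\Gamma$ such that $f\circ\pi$ has a bounded holomorphic extension to $\{z\in\C^d:\operatorname{dist}(z,\Gamma)<\delta\}$. We denote by $|f|_\delta$ the supremum of the modulus of this extension.

We fix $\delta_0>0$ so small that the coefficients in \eqref{sys}, the functions $\Phi_i$ and $\gamma^{\pm1}$ are analytic in $r$ near $0$, with values in $\cX_{\delta_0}$. Decreasing $\delta_0$ if necessary, Cauchy's inequalities give
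\begin{equation}\label{cau}
|\mathcal Df|_{\delta'}\le C(\delta-\delta')^{-2}|f|_\delta,\qquad0<\delta'<\delta\le\delta_0,
\end{equation}
for the tangential operators $\mathcal D$ of order at most two which occur below, uniformly for small $r$.

By the analytic regularity estimates for elliptic equations \cite{MN}, all solutions $e\in L^2(\Sigma)$ of $Pe=\la_i\rho e$ extend holomorphically to a fixed complex neighborhood of $\Gamma$, with a bound $C\|e\|_{L^2(\Sigma)}$. Decreasing $\delta_0$ again, we get for all small $r$
\begin{equation}\label{init}
\sum_{l=0}^1\big(|\partial_r^le(r)|_{\delta_0}+|\partial_r^l\Delta e(r)|_{\delta_0}\big)\le C\|e\|_{L^2(\Sigma)} .
\end{equation}

\emph{Step 3. One layer.} On the layer $h/2\le r\le h$, we set
\begin{equation}\label{scal}
r=h\xi,\qquad e^{[j]}=\gamma^jh^{4j+3}z_j,\qquad f^{[j]}=\gamma^jh^{4j+1}\tilde z_j .
\end{equation}
By \eqref{tay}, System \eqref{sys} becomes
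\begin{equation}\label{pert}
Z''=JZ+c\,\mathbf b+(hA_0+cA_1)Z+hA_2Z'+h^2\mathcal DZ+hc\,\mathbf a,
\end{equation}
where $'=\partial_\xi$. The matrices $A_0,A_1,A_2$ and the vector $\mathbf a$ are continuous in $\xi$ and bounded in $\cX_{\delta_0}$, uniformly for small $h$. The matrix $\mathcal D$ consists of tangential operators satisfying \eqref{cau} uniformly.

Let $\delta_0/2\le\delta\le\delta_0$, and let Cauchy data $v=(Z,Z')(1)$ be given, with $|v|_\delta\le1$. We choose
\begin{equation}\label{ctrl}
c(\xi,s)=g(\xi)\cdot v(s).
\end{equation}
We claim that for small $h$, Equation \eqref{pert} has a solution on $[\frac12,1]$ with
\begin{equation}\label{step}
\sup_\xi|(Z,Z')(\xi)|_{\delta-\sqrt h}\le C|v|_\delta,\qquad|(Z,Z')(\tfrac12)|_{\delta-\sqrt h}\le C(h+|v|_\delta)|v|_\delta,
\end{equation}
where $C$ is independent of $h$, $\delta$ and $v$.

Let $Z^0$ be the solution of \eqref{model} with the same data and control, $s$ being a parameter. It satisfies $|(Z^0,Z^{0\prime})|_\delta\le C|v|_\delta$. By Lemma \ref{ode}, its Cauchy data vanish at $\xi=\frac12$. The difference $W=Z-Z^0$ must have zero data at $\xi=1$ and solve
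$$W''-(J+hA_0+cA_1)W-hA_2W'=h^2\mathcal DW+F,$$
where $F=(hA_0+cA_1)Z^0+hA_2Z^{0\prime}+h^2\mathcal DZ^0+hc\,\mathbf a$. By \eqref{cau},
$$F_*:=\sup_\xi|F(\xi)|_{\delta-\sqrt h/2}\le C(h+|v|_\delta)|v|_\delta .$$
Let $\mathcal S$ be the inverse of the ordinary differential operator on the left, with zero data at $\xi=1$. For every $\delta'\le\delta$,
$$|\mathcal SF(\xi)|_{\delta'}\le C\int_\xi^1(\xi'-\xi)|F(\xi')|_{\delta'}\,d\xi',\qquad|(\mathcal SF)'(\xi)|_{\delta'}\le C\sup_{\xi'}|F(\xi')|_{\delta'} .$$
We apply \eqref{cau} $l$ times, losing $\sqrt h/(2l)$ in the radius each time. This gives
$$\big|(h^2\mathcal D\mathcal S)^lF(\xi)\big|_{\delta-\sqrt h}\le\frac{(Chl^2)^l}{(2l)!}F_*\le(C'h)^lF_* .$$
For small $h$, the series $W=\mathcal S\sum_{l\ge0}(h^2\mathcal D\mathcal S)^lF$ converges and solves the equation, with $|(W,W')|_{\delta-\sqrt h}\le CF_*$. This proves \eqref{step}.

\emph{Step 4. Iteration.} Let $h_m=2^{-m}h_0$ and $\delta_{m+1}=\delta_m-\sqrt{h_m}$. For $r\geq h_0$ we take $c=0$ and $e_i=(\phi_i-\Phi_i)/\la_i$. We then apply Step 3 successively on the layers $h_{m+1}\le r\le h_m$, matching the Cauchy data of $(e^{[j]},f^{[j]})$ at each interface.

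Let $\eta_m$ be the norm in $\cX_{\delta_m}$ of the rescaled data $v$ at $r=h_m$. Replacing $h$ by $h/2$ in \eqref{scal} multiplies each component of $(Z,Z')$ by a fixed power of $2$. Hence \eqref{step} gives
$$\eta_{m+1}\le C_0(h_m+\eta_m)\eta_m,$$
with $C_0$ independent of $m$ and $h_0$. Fix $h_0<\min(1,r_0/2)$ so small that Step 3 and \eqref{init} apply, that $C_0h_0\le1/4$, and that $\sum_m\sqrt{h_m}\le\delta_0/2$.

By \eqref{init}, we have $\eta_0\le C(h_0)\eta$, so $\eta_0\le h_0$ if $\eta$ is small. By induction, $\eta_m\le h_m$ and $\eta_{m+1}\le2^{-m-1}\eta_m$. Therefore
\begin{equation}\label{flat}
\eta_m\le2^{-m(m+1)/2}\eta_0\le C_k\,\eta\,h_m^k\qquad\text{for every }k .
\end{equation}

Set $c=e_i=f_i=0$ for $r\le0$. The function $c$ vanishes near each interface $r=h_m$. By \eqref{ctrl} and \eqref{flat}, it is smooth across $\Gamma$, and $\|c\|_{C^K}\le C_K\eta$. By \eqref{step} and \eqref{flat}, the functions $e_i,f_i$ are of class $C^1$ in $\Sigma$. They solve the elliptic system \eqref{sys} in the weak sense, so they are smooth. The proposition follows.
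\end{proof}

We can now assemble the two steps.

\begin{proof}[Proof of Theorem \ref{main}]
By approximation in $C^K(\overline\Omega)$, we may assume that $\rho_0$ and $\si_0$ are polynomials. Let $\Phi_i$ be the solutions \eqref{CK} for these coefficients. We multiply them by a cut-off function which equals $1$ for $|r|\le2r_0$ and is supported in $\{|r|<3r_0\}$.

We apply Proposition \ref{runge} with $\cO=\Omega\cup\Sigma$ and $\cU=\{r>r_0\}$. It gives a factor $w$, equal to $1$ on $\Sigma$ and close to $1$ in $L^1$. It also gives solutions for the coefficients $(w\rho_0,w\si_0)$ which are as close to the $\Phi_i$ in $L^2(\Sigma)$ as we wish. The number $\eta$ of Proposition \ref{corr} involves the coefficients only through their values on $\Sigma$, so it does not depend on $w$. We may therefore apply that proposition and set
$$\rho=(1+c)w\rho_0,\qquad\si=w\si_0 .$$
These functions are positive and satisfy \eqref{close} when $\|c\|_{C^K}$ and $\|w-1\|_{L^1}$ are small. The corrected solutions are smooth on $\overline\Omega$ and have the Cauchy data \eqref{CK}. Hence they are nonzero and satisfy the three boundary conditions.
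\end{proof}

\begin{Rem}
For $N=1$ no analyticity is needed. Borel's lemma gives a smooth $\Phi=r^3/6+O(r^4)$ such that $P\Phi-\la_1\rho_0\Phi$ vanishes to infinite order on $\Gamma$. After a $C^K$-small change of $\rho_0$, the function $\Phi$ is an exact solution in a thin collar, and it is positive there for $r>0$. We join $\Phi$ to the solution given by Proposition \ref{runge} with a cut-off inside this collar. If $\phi$ is the resulting function, we define the density in the transition region as $P\phi/(\la_1\phi)$.

If $\Omega$ is the unit ball, $\rho_0=\si_0=1$ and $q\geq0$ is constant, then the radial solution of \eqref{CK} is positive for $0<|x|<1$, by the monotonicity argument of \cite{LN}. The junction can then be made as close to the center as we wish. Thus a circular plate which is homogeneous outside an arbitrarily small inclusion can have a mode hidden from its whole boundary.
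\end{Rem}

The second result of this section shows that hidden modes can be removed without changing the rays. We use a global analytic deformation, a technique employed for the Laplacian in \cite{PS}.

\begin{Theo}\label{gen}
Let $\rho,\si,q$ satisfy \eqref{coef}, and put $w_\theta=\theta^{-1}(\rho\si)^{(\theta-1)/2}$, so that $w_1=1$. For all but countably many $\theta>0$, the coefficients $(w_\theta\rho,w_\theta\si,q)$ have no hidden mode.
\end{Theo}

\begin{proof}
Multiplying the three coefficients by $\theta$ does not change $\cA$. We may thus consider the coefficients $(\rho_\theta,\si_\theta,\theta q)=(n\zeta^{2\theta},n^{-1}\zeta^{2\theta},\theta q)$, for all $\theta\in\R$. After the substitution $y=\rho_\theta^{-1/2}z$, their quadratic forms define a self-adjoint analytic family of type (B) in $L^2(\Omega)$, with form domain $H^2\cap H^1_0$ and compact resolvent.

By \cite[Chapter VII, Theorem 3.9 and Remark 4.22]{K}, there is a complete system of eigenpairs $(\mu_j(\theta),\psi_j(\theta))$ which is analytic on $\R$. The $\psi_j$ are analytic with values in the form domain, since the resolvent is. Hence $\partial_\nu\psi_j(\theta)$ is analytic with values in $L^2(\Gamma_0)$.

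We group together the indices $j$ for which the functions $\mu_j$ are identical. Each group is finite. Outside a countable set of $\theta$, every eigenspace is spanned by a single group. For each group, the Gram determinant of the traces $\partial_\nu\psi_j(\theta)$ in $L^2(\Gamma_0)$ is analytic in $\theta$.

At $\theta=0$, the operator $\cA$ is the square of $-n^{-1}\Delta$ with the Dirichlet condition. Its eigenfunctions solve a second-order equation, so by unique continuation none of them is hidden. Each Gram determinant is therefore nonzero at $\theta=0$, and has at most countably many zeros.
\end{proof}

\section{Controllability for the Linear Problem}
We now describe the states which can be reached with controls in $L^2((0,T)\times\Gamma_0)$.

\begin{Theo}\label{lin}
Assume \eqref{coef} and \eqref{G}. Then $\cN$ is finite-dimensional, and for every $T>0$ the set of states of \eqref{L} reachable from rest at time $T$ is
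$$X_{\cN}=\{(y^0,y^1)\in X:\ \langle y^0,\phi\rangle=\langle y^1,\phi\rangle=0\text{ for all }\phi\in\cN\}.$$
In particular, exact controllability in $X$ and approximate controllability in $X$ are both equivalent to $\cN=\{0\}$.
\end{Theo}

\begin{proof}
We use the compactness--uniqueness argument of \cite{BLR}. Let $N_T$ be the space of all $Y\in X$ for which the solution \eqref{four} satisfies $\partial_\nu\varphi=0$ on $(0,T)\times\Gamma_0$. It contains $\cN\times\cN$, it is nonincreasing in $T$, and it is finite-dimensional by \eqref{weak}.

Hence there are $0<T_1<T_2\le T$ with $N_{T_1}=N_{T_2}$. This space is invariant under $S(t)$ for $0\le t\le T_2-T_1$, and so under the whole group. It is therefore spanned by eigenvectors of the generator. Such an eigenvector belongs to $N_{T_1}$ only if its first component is a hidden mode. It follows that $N_T=\cN\times\cN$.

By \eqref{weak}, the observation map $Y\mapsto\partial_\nu\varphi$ has closed range. By \eqref{dual}, it is the adjoint, up to an isomorphism of $X$, of the map which sends $u$ to the state reached from rest. The latter map thus has closed range. By \eqref{dual} again, this range is the annihilator $X_\cN$ of $\cN\times\cN$.
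\end{proof}

Combining this theorem with the results of Section 3, we obtain the following.

\begin{Cor}\label{cor}
{\rm(i)} Let $d\geq2$ and $\Gamma_0=\Gamma$. Assume that $\Gamma$ is analytic and that $q\geq0$ is smooth on $\overline\Omega$ and analytic near $\Gamma$. For every $N\geq1$ there are smooth positive $\rho,\si$ satisfying $2n+x\cdot\nabla n>0$ on $\overline\Omega$ for which the reachable space of \eqref{L} is closed, independent of $T$, and of codimension at least $2N$. This system is not approximately controllable in any time.

{\rm(ii)} Assume \eqref{coef} and \eqref{G}. Then $(\rho,\si)$ is a limit in $C^\infty(\overline\Omega)$ of pairs with the same ratio for which \eqref{L} is exactly controllable in every time $T>0$.
\end{Cor}

\begin{proof}
For (i), we apply Theorem \ref{main} with $\rho_0=\si_0=1$, $K=1$ and $\eps$ small. Then $n$ is close to $1$ in $C^1$, so the multiplier condition and \eqref{G} hold. Since $\dim\cN\geq N$, Theorem \ref{lin} gives the result. For (ii), we let $\theta\to1$ in Theorem \ref{gen}, and note that \eqref{G} depends only on $\rho/\si$.
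\end{proof}

\begin{Rem}
With the functions of Theorem \ref{main}, $y=\cos(\sqrt{\la_i}\,t)\phi_i$ is an undamped solution of \eqref{L} under the feedback $u=-\partial_\nu y_t$ on $\Gamma$. The same $y$ solves the clamped plate equation and satisfies $\Delta y=0$ on $\Gamma$. Hence, when $\rho$ is variable, the multiplier condition on $\si$ in \cite[Theorem 1.4]{EIMO} cannot be replaced by the same condition on $\si/\rho$.
\end{Rem}

\section{Controllability for the Nonlinear Problem}
We finally turn to System \eqref{NL}. Let $X_1=\cH_{3/4}\times\cH_{1/4}$ be the domain of the generator of $S(t)$, and let
$$\cE=C([0,T];H^2\cap H^1_0)\cap C^1([0,T];H^1_0).$$

\begin{Theo}\label{nonlin}
Let $d\in\{2,3\}$ and $T>0$, and assume \eqref{coef} and \eqref{G}. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\cN=\{0\}$.
\item[(ii)] There are $\eps_0,C>0$ such that, whenever $Y^0,Y^T\in X_1$ satisfy
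$$\eps:=\|Y^0\|_{X_1}+\|Y^T\|_{X_1}<\eps_0,$$
there are a control $u\in H^1_0(0,T;L^2(\Gamma_0))$ and a solution $y\in\cE$ of \eqref{NL} with
$$(y,y_t)(0)=Y^0,\qquad(y,y_t)(T)=Y^T,\qquad\|y\|_\cE\le C\eps .$$
\end{itemize}
\end{Theo}

We use the following result of Ervedoza and Zuazua.

\begin{Lem}[\cite{EZ}]\label{ez}
Consider a strongly continuous group on a Hilbert space, with an admissible control operator. Assume that it is exactly controllable in some time less than $T$. Then every state in the domain of the generator can be reached from rest at time $T$ by a control of class $H^1_0$ in time. This control can be chosen to depend linearly and continuously on the state, for the graph norm.
\end{Lem}

\begin{proof}[Proof of Theorem \ref{nonlin}]
Assume (i). We follow the fixed point scheme of \cite{C,BB}. By Theorem \ref{lin} and Lemma \ref{ez}, there is a bounded linear map $\Lambda:X_1\to H^1_0(0,T;L^2(\Gamma_0))$ such that the control $\Lambda Y$ steers \eqref{L} from rest to $Y$.

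For $u\in H^1_0(0,T;L^2(\Gamma_0))$, let $y_u$ be the solution of \eqref{L} starting from rest. Applying Corollary \ref{wp} to $u_t$, we get $(y_u,\partial_ty_u)\in C^1([0,T];X)$. Since $\partial_\nu:\cH_{1/2}\to L^2(\Gamma)$ is bounded, the equation gives $\cA y_u\in C([0,T];\cH_{-1/2})$. Thus $u\mapsto y_u$ is bounded with values in $\cE$.

For $d\le3$ we have $\|fg\|_{H^1}\le C\|f\|_{H^2}\|g\|_{H^1}$. Hence $(y,z)\mapsto\rho^{-1}\Delta(yz)$ is a bounded bilinear map from $\cE\times\cE$ to $C^1([0,T];H^{-1})$. It follows that
$$W_y(t)=-\int_0^tS(t-t')\big(0,\rho^{-1}\Delta(y^2)(t')\big)\,dt'$$
defines a bounded quadratic map from $\cE$ to $C([0,T];X_1)\cap C^1([0,T];X)$. Denoting the first component by $[\,\cdot\,]_1$, we set
$$\mathfrak F(y)=\big[S(\cdot)Y^0+W_y\big]_1+y_u,\qquad u=\Lambda\big(Y^T-S(T)Y^0-W_y(T)\big).$$
Then
$$\|\mathfrak F(y)\|_\cE\le C_1(\eps+\|y\|_\cE^2),\qquad\|\mathfrak F(y)-\mathfrak F(z)\|_\cE\le C_1(\|y\|_\cE+\|z\|_\cE)\|y-z\|_\cE .$$
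For small $\eps$,$\mathfrak F$ is a contraction of the closed ball of radius $2C_1\eps$. Its fixed point is the solution required in (ii).

Conversely, let $\phi$ be a real hidden mode with eigenvalue $\la$ and $\|\phi\|=1$. For any solution $y\in\cE$ of \eqref{NL}, the function $m(t)=\langle y(t),\phi\rangle$ satisfies
$$m''+\la m=-\int_\Omega y^2\Delta\phi\,dx .$$
If $y$ goes from $(\alpha\phi,0)$ to rest, Duhamel's formula gives $|\alpha|\le C\int_0^T\|y(t)\|^2dt$. For small $\alpha\neq0$ this is incompatible with a bound $\|y\|_\cE\le C|\alpha|$, so (ii) fails.
\end{proof}

\begin{Rem}
Theorem \ref{nonlin} does not decide whether, in the presence of hidden modes, the quadratic term can restore local controllability along trajectories much larger than the data.
\end{Rem}

\end{document}
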